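# Perpetual Fluctuations under Highest-Earning Imitation with Many Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite population that imitates its highest earners may fluctuate forever. With two strategies and transversally crossing utilities, its invariant measures are known to concentrate on equilibria as the population size $N$ grows. We study more than two strategies, where the mean dynamics can have attracting cycles. For a homogeneous population playing a nondegenerate matrix game with rational payoffs, we prove that every perpetual fluctuation stays within $O(1/N)$ of an equal-payoff point, whatever the number of strategies and whatever the mean dynamics do. For payoffs drawn from a density, the same bound holds in probability, uniformly in $N$. For almost every matrix game, we also determine which sets of strategies can coexist forever in arbitrarily large homogeneous populations. The criterion is an assignment inequality, and stability of the equilibrium is neither necessary nor sufficient. Finally, with three strategies, quadratic utilities or an arbitrarily small minority of a second type produce fluctuations that do not vanish, for an open set of utilities.

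## I. Introduction

People and firms often choose among several options by copying whoever currently does best. Fu and Ramazi [1] showed that a finite well-mixed population following this rule with two strategies either equilibrates or enters a set of states in which it fluctuates forever. Aghaeeyan and Ramazi [2] then proved, under transversality and boundary assumptions on polynomial utilities, that the invariant measures concentrate on finitely many equilibria as the population grows. Similar results hold for binary best responders [3] and for mixed populations [4]. Both [1] and [2] leave more than two strategies to future work, and [2] closes by asking whether the fluctuations still diminish in that case.

The method of [2]–[4] is to prove that the mean dynamics converge and then to apply the stochastic approximation results of [5]. This fails with three strategies. In the interior of the simplex, the mean dynamics of a homogeneous population are the best-response dynamics, which can have attracting cycles called Shapley polygons [6]. Cyclic limit sets also occur in a related model in which agents of several types choose once, in sequence [7]. One might therefore expect large perpetual fluctuations whenever the mean dynamics cycle.

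We show that this expectation is wrong, and we find two other sources of large fluctuations. There are three results.

First, let a homogeneous population play a nondegenerate matrix game with any number of strategies. Every fluctuation set then comes within a bounded number of agents of an equal-payoff point. If the payoffs are rational, the *whole* set lies within a bounded number of agents of that point. If they are drawn from a density, this number is bounded in probability, uniformly in $N$ (**Theorem 1**). No stability, concavity or potential structure is assumed.

Second, in a homogeneous matrix game, a set of strategies can coexist forever only if matching each strategy with itself is the unique assignment of least total payoff. For almost every game, this condition and the existence of a fully mixed equal-payoff point on the set characterize coexistence for infinitely many $N$ (**Theorem 2**).

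Third, neither homogeneity nor linearity can be dropped. With three strategies, and either quadratic utilities or a minority of less than one fifth having different linear utilities, there is an open set of utilities with fluctuation sets whose amplitudes stay bounded away from zero. The limits of their invariant measures have no atoms (**Theorem 3**).

The proof of Theorem 1 uses the fact that a fluctuation set is invariant under *every* activation sequence. Invariant sets of this kind have been studied for the error-diffusion algorithm. Adler et al. [8] constructed bounded ones in a setting that covers symmetric negative definite games, and Harks [9] constructed invariant polytopes for related greedy dynamics with coercive matrices. Those results derive boundedness from definiteness. We ask what boundedness implies when there is no definiteness. Our case distinction adapts the sign-reversal characterization of P-matrices [10], [11], and one of the two cases is modeled on complementary pivoting [11]. The use of the highest utility as a test function in Theorems 2 and 3 follows [6].

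**Notations.** We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the 1-norm, $e_s$ for a standard basis vector, and $\mathbf 1$ for the all-one vector. A vector is *constant* if it is a multiple of $\mathbf 1$ and *zero-sum* if its entries add up to zero. The principal submatrix of $A$ on an index set $T$ is $A_T$. The positive and negative parts of a vector $z$ are $z^+$ and $z^-$, so $z=z^+-z^-$.

## II. Problem Formulation

There are $N$ agents, $m$ strategies and $p$ types. Type $i$ makes up a fixed proportion $\rho_i>0$ of the population, and $N$ ranges over the sizes for which all $N\rho_i$ are integers. The *population state* is the array $X=(X_{is})$, where $NX_{is}$ is the number of type-$i$ agents playing $s$. The vector $x$ of *strategy proportions* has entries $x_s=\sum_iX_{is}$. A type-$i$ agent playing $s$ earns $u_i^s(x)$, a polynomial of degree at most $d\ge1$.

The *preferred strategy* is the one played by a highest earner, with ties resolved in favor of the smallest index. At each step, one agent is drawn uniformly and independently, and she adopts the preferred strategy. For $m=2$ this is the model of [2].

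The absorbing states of this Markov chain are the *consensus* states, in which everybody plays the same strategy. Following [1], we call any other closed communicating class a *fluctuation set*. Almost surely, the population either reaches consensus or enters a fluctuation set and visits each of its states infinitely often.

An abandoned strategy never returns. Hence all states of a fluctuation set use the same set $S$ of strategies, called its *support*. Its *amplitude* is the largest distance $|x-x'|$ between the strategy proportions of two of its states. Each fluctuation set carries a unique invariant probability measure.

We call the case $p=d=1$ a *homogeneous matrix game*. Since $\mathbf 1^\top x=1$, the utilities can then be written as $u^s(x)=(Ax)_s$ for an $m\times m$ matrix $A$. If $b$ is the preferred strategy, the expected increment of $x$ is $(e_b-x)/N$. The mean dynamics in the interior of the simplex are therefore

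$$\dot x\in \operatorname{Conv}\{e_b: b\in\arg\max_s (Ax)_s\}-x. \tag{1}$$

**Example 1.** In rock–paper–scissors, $u^s=\alpha x_{s-1}-\beta x_{s+1}$, with $\alpha,\beta>0$ and indices modulo 3. If $\alpha>\beta$, the center of the simplex attracts all solutions of (1). If $\alpha<\beta$, there is an attracting Shapley triangle [6].

**Example 2.** Let

$$A=\begin{pmatrix}0&3&1&1\\3&0&1&1\\1&1&0&3\\1&1&3&0\end{pmatrix}.$$

At $x=\frac14\mathbf 1+\delta(1,1,-1,-1)^\top$ with $0<\delta<\frac14$, strategies 1 and 2 earn the most. A solution of (1) moves from there straight toward $(\frac12,\frac12,0,0)^\top$, so the center is unstable.

Which of these features of (1) survive in the long run in a large finite population? We return to both examples in Section V.

## III. Background

**Definition 1.** A square matrix $A$ is *nondegenerate* if there is no nonempty index set $T$ and nonzero zero-sum $v\in\mathbb R^T$ such that $A_Tv$ is constant.

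For two strategies, this says that the two utility lines are not parallel. In general, it says that all the bordered matrices

$$\begin{pmatrix}A_T&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}$$

are invertible. Thus nondegenerate matrices form an open set of full measure. The property is preserved by transposing, by taking principal submatrices, and by adding constants to rows or columns. Inverting the bordered matrix gives the following.

**Lemma 1.** *Let $A$ be nondegenerate and $T$ nonempty. For each $w\in\mathbb R^T$ and $\sigma\in\mathbb R$, there is exactly one $v\in\mathbb R^T$ such that $\mathbf 1^\top v=\sigma$ and $A_Tv-w$ is constant. It depends linearly on $(w,\sigma)$. The same holds for $A^\top$.*

The *equal-payoff point* $\xi^T$ is the solution for $w=0$ and $\sigma=1$, extended by zeros outside $T$. When $\xi^T\ge0$, it is an equilibrium of the game restricted to $T$.

We also use Weyl's theorem [12]: if $1,\xi_1,\dots,\xi_k$ are linearly independent over $\mathbb Q$, then the sequence $N(\xi_1,\dots,\xi_k)$, $N=1,2,\dots$, is equidistributed modulo $\mathbb Z^k$.

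## IV. Lattice Dynamics and Utility Gaps

To argue by induction on the number of strategies, we count agents, drop the positivity constraints, and allow an offset in the utilities.

**Definition 2.** Let $S$ be a finite ordered set, $A\in\mathbb R^{S\times S}$, and $c\in\mathbb R^S$. For $n\in\mathbb Z^S$, define the utilities and the *gaps* by

$$u(n)=An+c,\qquad g_s(n)=\max_tu_t(n)-u_s(n).$$

Let $b(n)$ be the smallest $s$ with $g_s(n)=0$. For $s\in S$, *move $s$* is the map

$$n\mapsto n+e_{b(n)}-e_s.$$

A nonempty subset of $\mathbb Z^S$ is *closed* if every move maps it into itself.

Consider a fluctuation set with support $S$ in a homogeneous matrix game. At each of its states, a player of any $s\in S$ can be activated. In the coordinates $n=Nx$, it is therefore a finite closed set for the matrix $A_S$ and offset zero. It consists of exactly the states reachable from any one of its members.

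For $T\subset S$, freezing the coordinates outside $T$ gives lattice dynamics with matrix $A_T$ and a new offset. We call this the *$T$-subgame*. Whenever $b(n)\in T$, the gaps of the strategies in $T$ and the moves $t\in T$ are the same in the subgame as in the full game.

Our aim is to show that every finite closed set contains a state whose gaps are all bounded by a constant depending only on $A$. Throughout this section, $A$ is nondegenerate.

For nonempty $T\subsetneq S$ and $s\notin T$, Lemma 1 gives a unique zero-sum vector $\theta=\theta(T,s)$, supported on $T\cup\{s\}$, such that $\theta_s=-1$ and $A\theta$ is constant on $T$. Put

$$\kappa(T,s)=(A\theta)_s-(A\theta)_t,\qquad t\in T.$$

This is the relative gain of $s$ when its players move to $T$ in proportions that preserve the utility differences within $T$. Nondegeneracy gives $\kappa(T,s)\ne0$. We call $A$ *self-limiting* if all these numbers are positive. Principal submatrices of a self-limiting matrix are self-limiting.

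### A. Self-limiting games

In a self-limiting game, suitable moves create near-ties one at a time.

**Lemma 2.** *If $A$ is self-limiting, there are a constant $r$ and a function $\ell$ with the following property. For every offset, and every state whose gaps are at most $G$, some sequence of at most $\ell(G)$ moves leads to a state whose gaps are at most $r$.*

*Proof.* We use induction on $|S|$, the case $|S|=1$ being trivial. Let $r_T$ and $\ell_T$ be given by the induction hypothesis for nonempty $T\subsetneq S$. Put $a=4\max_{s,t}|A_{st}|$. One move changes each utility difference, and hence each gap, by at most $a$.

*Claim.* For nonempty $T\subsetneq S$ and $L\ge0$, there is $L'$, depending only on $A$ and $L$, such that the following holds. Suppose that the gaps at $n$ are at most $L$ on $T$ and at most $G$ on $S$. Then a number of moves bounded in terms of $A$, $L$ and $G$ leads to a state at which at least $|T|+1$ gaps are at most $L'$.

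To prove this, fix $s\notin T$ and call $\max_Tu-\min_Tu$ the *spread*. It is the largest gap of the $T$-subgame. Follow the schedule below, stopping as soon as the preferred strategy lies outside $T$.

1. Use at most $\ell_T(L)$ moves in $T$ to reduce the spread to at most $r_T$.
2. Repeat the following round. Make move $s$, and then use at most $\ell_T(r_T+a)$ moves in $T$ to reduce the spread to at most $r_T$ again.

Before the stop, moves in $T$ agree with those of the subgame. Move $s$ changes the offset of the subgame, but $r_T$ and $\ell_T$ do not depend on the offset. The schedule is thus well defined. At every state before the stop, the gaps on $T$ are at most

$$B=\max\{L+a\ell_T(L),\ r_T+a+a\ell_T(r_T+a)\}.$$

At the stopping state they are at most $B+a$, and some gap outside $T$ is zero. We take $L'$ to be the maximum of $B+a$ over the finitely many sets $T$.

It remains to bound the number of rounds. Suppose that round $j$ ends at a state $n'$ and that the schedule has not stopped. Only strategies in $T$ have gained players, so

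$$v=n'-n-j\,\theta(T,s)$$

is zero-sum and supported on $T$. The entries of $Av=u(n')-u(n)-jA\theta$ on $T$ differ from each other by at most $2B$. By Lemma 1, $|v|\le CB$, where $C$ depends only on $A$. Hence, for $t\in T$,

$$B\ge u_s(n')-u_t(n')\ge -G+j\,\kappa(T,s)-aCB.$$

Since $\kappa(T,s)>0$, this bounds $j$ and proves the claim.

Now start with $T=\{b(n)\}$ and $L=0$, and apply the claim $|S|-1$ times. The successive thresholds depend only on $A$, and we let $r$ be the last one. After each application, the largest gap is at most $G$ plus $a$ times the number of moves made so far. The total number of moves is therefore bounded in terms of $A$ and $G$. ∎

### B. Games that are not self-limiting

Every other nondegenerate game contains a coordination effect between two groups of strategies, in the following sense.

**Lemma 3.** *If $A$ is not self-limiting, there are $q,z\in\mathbb R^S$ such that*

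1. *$q$ is zero-sum and $A^\top q-z$ is constant;*
2. *$q_tz_t>0$ whenever $z_t\neq0$;*
3. *$z$ has both a positive and a negative entry.*

*Proof.* Choose $T$ and $s$ with $\kappa(T,s)<0$. By Lemma 1, there is a zero-sum $q$, supported on $T\cup\{s\}$, such that $q_s=1$ and $A^\top q$ takes a common value $\lambda$ on $T$. Put $z=A^\top q-\lambda\mathbf 1$. With $\theta=\theta(T,s)$, we have

$$\kappa(T,s)=q^\top A\theta=z^\top\theta=-z_s.$$

Thus $z_s>0$.

Let $Z=\{t:z_t=0\}$, which contains $T$ but not $s$. We perturb $q$ as follows. Keep $q_s=1$, and set $q_t=\varepsilon\operatorname{sign}(z_t)$ for $t\notin Z\cup\{s\}$. Use Lemma 1 to choose the entries on $Z$ so that $q$ is zero-sum and $A^\top q$ is constant on $Z$. Redefine $z$ by subtracting this constant from $A^\top q$.

The new pair depends continuously on $\varepsilon$, and by uniqueness it is the old pair when $\varepsilon=0$. For small $\varepsilon>0$, it therefore satisfies properties 1 and 2, with $z_s>0$ and with zero set $Z$.

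If $z$ has a negative entry, we are done. Otherwise $q$ is positive outside $Z$, so $q_t<0$ for some $t\in Z$. Replace $z$ by $z-\varepsilon'e_t$, and replace $q$ by the unique vector satisfying property 1. For small $\varepsilon'>0$, all nonzero entries of $q$ keep their signs, and all three properties hold. ∎

### C. Finite closed sets

**Proposition 1.** *For every nondegenerate $A$, there is a constant $r(A)$ such that, for every offset, every finite closed set contains a state whose gaps are all at most $r(A)$.*

*Proof.* We use induction on $|S|$, the case $|S|=1$ again being trivial. Let $\mathcal C$ be a finite closed set. Moves preserve $\mathbf 1^\top n$, so we may assume that this sum is the same at all states of $\mathcal C$.

If $A$ is self-limiting, apply Lemma 2 to any state of $\mathcal C$. Suppose from now on that it is not. Let $r'$ be the maximum of $r(A_T)$ over nonempty $T\subsetneq S$.

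We first show the following.

$(*)$ *Let $\varphi\ge0$ be a vector whose zero set $T$ is a nonempty proper subset of $S$. Then some maximizer of $\varphi^\top n$ over $\mathcal C$ has all its gaps on $T$ at most $r'$.*

At a maximizer $n$, a move $t\in T$ changes $\varphi^\top n$ by $\varphi_{b(n)}$. Since $\mathcal C$ is closed, we must have $b(n)\in T$, and the move leads to another maximizer. So the maximizers that agree with a given one outside $T$ form a finite closed set of the $T$-subgame. Their gaps in the subgame are their gaps in the full game. The induction hypothesis now gives $(*)$.

Take $q$ and $z$ from Lemma 3, chosen once for the matrix $A$. By property 3, we can apply $(*)$ to $z^+$ and to $z^-$. Call the resulting maximizers $n^1$ and $n^2$. Then

$$z^\top(n^1-n^2)=(z^+)^\top(n^1-n^2)+(z^-)^\top(n^2-n^1)\ge0.$$

Both $q$ and $n^1-n^2$ are zero-sum, so property 1 gives

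$$z^\top(n^1-n^2)=q^\top\big(u(n^1)-u(n^2)\big)=q^\top g(n^2)-q^\top g(n^1).$$

At $n^2$, the gaps with $z_t\ge0$ are at most $r'$, and the other gaps have coefficients $q_t<0$. Consequently,

$$q^\top g(n^1)\le q^\top g(n^2)\le r'|q|.$$

At $n^1$, the gaps with $z_t\le0$ are at most $r'$. It follows that

$$\sum_{t:\,z_t>0}q_t\,g_t(n^1)\le2r'|q|.$$

Every coefficient in this sum is positive. Hence all gaps at $n^1$ are bounded by a constant that depends only on $A$. ∎

## V. Asymptotic Behavior of Homogeneous Matrix Games

### A. The size of the fluctuations

For nondegenerate $A$, let $R_N(A)$ be the maximum of $N|x-\xi^S|$ over all states $x$ of all fluctuation sets at population size $N$, where $S$ is the support of the set containing $x$. Put $R_N(A)=0$ if there is no fluctuation set. Every amplitude is at most $2R_N(A)/N$.

**Theorem 1.** *Consider a homogeneous matrix game with any number of strategies.*

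1. *If $A$ is nondegenerate, there is a constant $K_0$ such that, for every $N$, every fluctuation set with support $S$ contains a state $x$ with $|x-\xi^S|\le K_0/N$. The number of fluctuation sets is bounded independently of $N$.*
2. *If $A$ is nondegenerate and has rational entries, then*
$$\sup_N R_N(A)<\infty.$$
3. *If $A$ is drawn from a distribution with a density on $\mathbb R^{m\times m}$, then*
$$\lim_{K\to\infty}\ \sup_N\ \mathbb P[R_N(A)>K]=0.$$

*Proof.* There are finitely many supports, so we fix $S$ and work in $\mathbb Z^S$.

*Part 1.* By Proposition 1, a fluctuation set with support $S$ contains a state $n$ whose gaps are at most $r(A_S)$. The vector $y=n-N\xi^S$ is zero-sum, and $A_Sy+g(n)$ is constant. Lemma 1 gives $|y|\le K_0$. Distinct fluctuation sets are disjoint, and a ball of radius $K_0$ contains a bounded number of lattice points. This bounds their number.

*Part 2.* After multiplying $A$ by a positive integer, we may assume that its entries are integers. The gap vector $g(n)$ determines $b(n)$, and it determines the gap vector after each move. Hence the set of states reachable from $n$ has the form $n+\mathcal R(g(n))$, where the set $\mathcal R(g)$ does not depend on $N$.

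Every fluctuation set with support $S$ equals $n+\mathcal R(g(n))$ for the state $n$ found in Part 1. In particular, this $\mathcal R(g(n))$ is finite. Only finitely many integer vectors $g$ have entries in $[0,r(A_S)]$. Let $K_1$ bound the diameters of those of the corresponding sets $\mathcal R(g)$ that are finite. Then every state of the fluctuation set lies within $K_0+K_1$ of $N\xi^S$.

*Part 3.* Fix $o\in S$, put $k=|S|-1$, and define, for $s,t\in S$,

$$M_{st}=A_{st}-A_{so}-A_{ot}+A_{oo},\qquad h_s=A_{so}-A_{oo}.$$

When $\mathbf 1^\top n=N$, the vectors $A_Sn$ and $Mn+Nh$ differ by a constant. Almost surely $M$ is nondegenerate, and $M\xi^S+h=0$.

Let a prime denote deletion of the index $o$. The pair $(M',h')$ is the image of $A$ under a surjective linear map, so it has a density. Therefore, conditionally on almost every $M$, the vector $\xi'=-(M')^{-1}h'$ has a density $f$ on $\mathbb R^k$. Fix such an $M$.

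In the zero-sum coordinate $y=n-N\xi^S$, move $s$ is $y\mapsto y+e_b-e_s$, where $b$ is the first maximizer of $My$. These maps make sense for all real zero-sum $y$ and depend only on $M$. Let $\Delta(y)\in[0,\infty]$ be the supremum of the norms of the points reachable from $y$. It is a countable supremum of Borel functions.

Apply the argument of Part 1 with matrix $M$ and offset $Nh$. It gives a constant $K_0$ that depends only on $M$. Define

$$\mathcal Y_K=\{y':\ \mathbf 1^\top y=0,\ |y|\le K_0,\ K<\Delta(y)<\infty\}\subset\mathbb R^k.$$

These bounded sets decrease to the empty set, so their Lebesgue measures $\lambda_K$ tend to zero.

If a fluctuation set with support $S$ has a state farther than $K$ from $N\xi^S$, then $N\xi'\in\mathbb Z^k-\mathcal Y_K$. For every $N$, the set of $\xi'$ with this property meets each unit cube in measure at most $\lambda_K$. For all positive integers $L$ and $H$, its conditional probability is therefore at most

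$$\int_{\mathbb R^k\setminus[-L,L]^k}f+\int_{\{f>H\}}f+H(2L)^k\lambda_K.$$

This bound does not involve $N$. Letting $K\to\infty$ and then $L,H\to\infty$, we see that the supremum over $N$ of the conditional probabilities tends to zero. Dominated convergence in $M$ finishes the proof. ∎

Under the assumptions of Part 2, every invariant measure is *supported* within $O(1/N)$ of finitely many points. Once the population has entered a fluctuation set, no activation sequence can change its strategy counts by more than a fixed number of agents. A Shapley cycle may be followed for a long time, but it is a transient.

### B. Which strategies coexist

Call a set $S$ of at least two strategies *disassortative* if

$$\sum_{s\in S}A_{s\pi(s)}>\sum_{s\in S}A_{ss}\quad\text{for every permutation }\pi\ne\mathrm{id}\text{ of }S. \tag{2}$$

This is a strict form of Rockafellar's cyclic monotonicity [13], applied to $-A$. For two strategies, it reads $A_{12}+A_{21}>A_{11}+A_{22}$, in line with the role of anticoordination found in [1].

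**Theorem 2.** *Consider a homogeneous matrix game and a set $S$ of at least two strategies.*

1. *For any matrix $A$, if $S$ is the support of a fluctuation set for some $N$, then $S$ is disassortative.*
2. *Let $A$ be nondegenerate and $S$ disassortative. Suppose that the entries $\xi^S_s$, $s\in S$, are positive and linearly independent over $\mathbb Q$. Then $S$ is the support of a fluctuation set for a set of population sizes of positive lower density.*
3. *For Lebesgue-almost every $A$, the set $S$ is the support of a fluctuation set for infinitely many $N$ if and only if $S$ is disassortative and $\xi^S$ is positive on $S$.*

*Proof. Part 1.* Every permutation is a product of disjoint cycles. It therefore suffices to prove (2) when $\pi$ is a single cycle on a set $T\subseteq S$ with $|T|\ge2$.

Fix $t_0\in T$. At a state $n$ of the fluctuation set, make move $\pi(b(n))$ if $b(n)\in T$, and move $t_0$ otherwise. This rule maps a finite set into itself, so it has a periodic orbit. Coordinates outside $T$ never decrease under the rule. Hence $b(n)\in T$ everywhere on the orbit.

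Let $k_t$ be the number of steps in one period at which $t$ is preferred. Over a period, strategy $\pi(t)$ gains $k_{\pi(t)}$ players and loses $k_t$. Thus all $k_t$, $t\in T$, have a common value $k>0$.

Put $W=\max_{s\in S}u_s$. For a step from $n$ to $n'$ with $b=b(n)$,

$$W(n')\ge u_b(n')=W(n)+A_{bb}-A_{b\pi(b)}. \tag{3}$$

Summing over a period gives

$$0\ge k\sum_{t\in T}(A_{tt}-A_{t\pi(t)}).$$

If equality held, then (3) would be an equality at every step. So $b(n)$ would still be a maximizer at $n'$, and the tie-breaking rule would give $b(n')\le b(n)$. The preferred strategy would then be constant on the periodic orbit. This is impossible, because every member of $T$ is preferred $k>0$ times.

*Part 2.* Give the arc $s\to t$ of the complete directed graph on $S$ the length $A_{ts}-A_{ss}-\varepsilon$. By (2), all simple cycles have positive length when $\varepsilon>0$ is small. The shortest-path distances $w_t$ from a fixed vertex then satisfy

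$$w_t-w_s<A_{ts}-A_{ss}\qquad(s\ne t). \tag{4}$$

These inequalities define an open set and are unchanged when a constant is added to $w$. By Lemma 1, there is an open ball $\mathcal U$ in the space of zero-sum vectors such that $w=A_Sy$ satisfies (4) for all $y\in\mathcal U$.

Apply Weyl's theorem to all but one of the entries of $\xi^S$ on $S$. For a set of $N$ of positive lower density, it gives $y\in\mathcal U$ such that

$$\nu=(N+1)\xi^S+y$$

is an integer vector. The remaining entry is an integer because the entries add up to $N+1$. For large $N$, all entries of $\nu$ on $S$ are at least 2.

By (4), strategy $s$ is the unique highest earner at $\nu-e_s$. Activating a $t$-player there leads to $\nu-e_t$. So $\{\nu-e_s:s\in S\}$ is a fluctuation set with support $S$.

*Part 3.* Draw $A$ from a positive density. As shown in the proof of Theorem 1, the vector $\xi'$ then has a density. Hence almost every $A$ is nondegenerate and has rationally independent, in particular nonzero, entries $\xi^S_s$, $s\in S$. For such $A$, sufficiency is Part 2. Necessity follows from Part 1 and from Part 1 of Theorem 1, which forces $\xi^S\ge0$. ∎

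**Corollary 1.** *If $A_{st}+A_{ts}\le A_{ss}+A_{tt}$ for all $s,t$, as in every zero-sum game, then a homogeneous population of any size reaches consensus almost surely.*

*Proof.* Every transposition violates (2), so there is no fluctuation set. ∎

**Revisiting Example 1.** If $\alpha\le\beta$, the population reaches consensus. If $\alpha>\beta$, the permutation $s\mapsto s+1$ still violates (2). So at least one strategy dies out almost surely, although the center is globally attracting for (1).

**Revisiting Example 2.** Let $N=4k-1$ with $k\ge2$. At the state $k\mathbf 1-e_s$, strategy $s$ is the unique highest earner. These four states therefore form a fluctuation set. All four strategies coexist forever next to an equilibrium that is unstable for (1).

## VI. Heterogeneous Populations and Nonlinear Utilities

We now use only the strategies 1, 2 and 3, with indices modulo 3. Define

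$$\mathcal D=\{x\ge0:\ x_1+x_2+x_3=1,\ x_s\le\tfrac25\text{ for }s\le3,\ x_s=0\text{ for }s>3\}.$$

On $\mathcal D$, each of the three strategies has proportion at least $\frac15$. Put $F_s=\max_iu_i^s$, and consider two conditions.

**(H1)** There is $\eta>0$ such that strategy $s$ is not preferred at any population state with $x\in\mathcal D$ and $x_s\ge\frac25-\eta$.

**(H2)** If $x\in\mathcal D$, $F_1(x)=F_2(x)=F_3(x)$, and $u_i^s(x)=F_s(x)$, then $\nabla u_i^s(x)^\top(e_s-x)>0$.

The first condition prevents extinction. The second pushes the population away from three-way ties.

**Lemma 4.** *Assume (H1) and (H2). For all large $N$, the states with $x\in\mathcal D$ form a positively invariant set that contains a fluctuation set. Choose one such fluctuation set for each $N$, and let $\mu_N$ be the law of $x$ under its invariant measure. Then every weak limit point of $(\mu_N)$ has no atoms.*

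*Proof.* For $N>1/\eta$, invariance follows from (H1). For large $N$ the invariant set is nonempty, and it contains no consensus state. It therefore contains a fluctuation set. Run the chain from the invariant measure of the chosen set.

*Step 1: Every type plays every strategy with high probability.* Let $b$ be the preferred strategy. The conditional expected increments of $X_{is}$ and $x_s$ are

$$\frac{\rho_i1_{\{b=s\}}-X_{is}}N\qquad\text{and}\qquad\frac{1_{\{b=s\}}-x_s}N.$$

So $Z=X_{is}-\rho_ix_s$ has expected increment $-Z/N$, whichever strategy is preferred. Its increments are at most $1/N$ in absolute value. Stationarity of $Z^2$ then gives $\mathbb E[Z^2]\le1/(2N)$.

Put $\rho_*=\min_i\rho_i$. Call a state *mixed* if $X_{is}\ge\rho_*/10$ for all $i$ and all $s\le3$. By Chebyshev's inequality, the state is mixed with probability $1-O(1/N)$.

*Step 2: A function with positive drift.* Fix $\bar x\in\mathcal D$. We find a Lipschitz function $W$ on $\mathcal D$ and constants $\gamma,\delta>0$ with the following property. For large $N$, the expected increment of $W$ is at least $\gamma/N$ whenever $x\in\mathcal D$, $|x-\bar x|\le\delta$, and all $X_{is}$ with $s\le3$ are positive. At such states, the preferred strategy maximizes $F_s(x)$ over $s\le3$.

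If some $F_s(\bar x)$ is below the largest of the three values, then $s$ is not preferred near $\bar x$. We take $W=-x_s$ and $\gamma=\frac15$.

Otherwise, we take $W=\max_{s\le3}F_s$. Let a highest earner at $x$ have type $i$ and play the preferred strategy $b$. If $\delta$ is small, then $u_i^b$ also attains the maximum at $\bar x$. We have $W\ge u_i^b$ everywhere, with equality at $x$. By Taylor's formula, the expected increment of $W$ is at least

$$\tfrac1N\nabla u_i^b(x)^\top(e_b-x)-O(N^{-2}).$$

Condition (H2) and continuity give the required $\gamma$ and $\delta$.

*Step 3: No mass at $\bar x$.* Let $\Lambda$ be a Lipschitz constant of $W$. Fix $0<\tau<\min\{\delta/4,\rho_*/10\}$ and a positive integer $J$. Put $\ell=\lfloor\tau N/J\rfloor$. Let $\mathcal B$ be the open ball around $\bar x$ of radius $\varepsilon$, where $\varepsilon<\delta/2$ and $2\Lambda\varepsilon<\gamma\tau/J$.

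Suppose that the initial state is mixed and that $x(0)\in\mathcal B$. A step changes $x$ by at most $2/N$ and each $X_{is}$ by at most $1/N$. So Step 2 applies throughout the first $\tau N$ steps. For $1\le j\le J$, the difference $W(x(j\ell))-W(x(0))$ is then at least $\gamma\ell/N$ plus a martingale term of variance $O(1/N)$.

On $\mathcal B\cap\mathcal D$, the function $W$ varies by at most $2\Lambda\varepsilon$, whereas $\gamma\ell/N\to\gamma\tau/J$. By Chebyshev's inequality, the probability that $x(j\ell)\in\mathcal B$ is $O(1/N)$.

By stationarity and Step 1, the $J+1$ events $\{x(j\ell)\in\mathcal B\}$, $0\le j\le J$, each have probability $\mu_N(\mathcal B)$, and their pairwise intersections have probability $O(1/N)$. Thus

$$(J+1)\,\mu_N(\mathcal B)\le1+O(1/N).$$

Since $\mathcal B$ is open, every weak limit point $\mu$ satisfies $\mu(\{\bar x\})\le1/(J+1)$. Both $J$ and $\bar x$ were arbitrary. ∎

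**Theorem 3.** *Let $m\ge3$, and suppose that either*

*(a) $p\ge2$ and $\rho_1>\frac45$, or*

*(b) $d\ge2$.*

*Then the conclusions of Lemma 4 hold for a nonempty open set of utility coefficients. For each choice of coefficients in this set, there is $c>0$ such that, for all large $N$ and every initial state with $x\in\mathcal D$, the population almost surely enters a fluctuation set of amplitude at least $c$.*

*Proof.* The last assertion follows from Lemma 4. Indeed, a sequence of fluctuation sets in $\mathcal D$ with $N\to\infty$ and amplitudes tending to zero would give a point mass as a weak limit point.

Condition (H2) is open in the coefficients, because $\mathcal D$ is compact and a limit of violations is a violation. It therefore suffices to give utilities that satisfy (H2), and for which (H1) follows from strict inequalities on the three edges of $\mathcal D$. Such inequalities persist near the edges and under small changes of the coefficients. The utilities of strategies $s>3$ play no role.

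*Case (a).* Take the linear utilities

$$u_1^s=19-60x_s,\qquad u_i^s=x_{s-1}-2x_{s+1}\quad(i\ge2). \tag{5}$$

On the edge $x_s=\frac25$, we have $F_s\le0$. Some other strategy $t$ has $x_t\le\frac3{10}$, so $u_1^t\ge1$. A type-1 agent plays $t$, because $x_t\ge\frac15>1-\rho_1$. This gives (H1).

At a three-way tie, each strategy is either a rarest one or a maximizer of $s\mapsto u_2^s$. Suppose that a tie occurs away from the center. By cyclic symmetry, we may assume that $x_3$ is the largest proportion.

Strategy 3 is then not a rarest one, so $u_2^3\ge u_2^1$. This means $3x_2\ge2x_1+x_3$, which forces $x_2>x_1$. Strategy 2 is thus not a rarest one either, so $u_2^2\ge u_2^3$. This means $3x_1\ge x_2+2x_3$, which contradicts $x_1<x_2\le x_3$.

So the center is the only three-way tie. There, for $i\ge2$, we have $u_1^s=-1<-\frac13=u_i^s$ and $\nabla u_i^s(x)^\top(e_s-x)=\frac13$. This gives (H2).

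*Case (b).* Put $v_s=2-5x_s$. On $\mathcal D$, these three numbers are nonnegative and add up to one. Give every type the utilities

$$u^s=v_s(v_s-5v_{s-1}).$$

On the edge $v_s=0$, we have $u^s=0$ and $u^{s+1}=v_{s+1}^2$. If also $v_{s+1}=0$, then $u^{s+2}=1$. Some other strategy therefore earns strictly more than $s$, which gives (H1).

It follows that all $v_s$ are positive at a three-way tie. The common utility is negative, since otherwise $v_s\ge5v_{s-1}$ for all $s$. Write it as $-k$ with $k>0$. Then

$$v_{s-1}=f(v_s),\qquad f(v)=\tfrac15\left(v+\frac kv\right).$$

Since $|vf'(v)/f(v)|<1$, the map $f$ strictly decreases the distance $|\log v-\log v'|$ between distinct positive numbers. Its periodic points are therefore fixed points, and $v_1=v_2=v_3=\frac13$.

At the center, along the direction $e_s-x$, the variables $v_s$ and $v_{s-1}$ change at rates $-\frac{10}3$ and $\frac53$. The corresponding partial derivatives of $u^s$ are $-1$ and $-\frac53$. Hence

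$$\nabla u^s(x)^\top(e_s-x)=\tfrac{10}3-\tfrac{25}9=\tfrac59>0,$$

which gives (H2). ∎

**Remark 1.** Neither type in (5) sustains large fluctuations alone. A population of type 1 has amplitudes $O(1/N)$ by Theorem 1, and a population of type 2 reaches consensus by Corollary 1. Yet any fixed proportion $\rho_2\in(0,\frac15)$ of type-2 agents makes the population fluctuate on a scale that does not shrink with $N$.

## VII. Concluding Remarks

The vanishing of perpetual fluctuations found in [2] does not extend to three strategies in general. It fails on open sets of two-type matrix games and of homogeneous quadratic games. It does extend to homogeneous populations with any number of strategies, at the rate $1/N$, for all nondegenerate rational matrix games and, in probability, for games drawn from a density. For almost every homogeneous matrix game, the assignment condition (2) decides which mixed equilibria of the restricted games can persist in arbitrarily large populations.

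Theorem 1 has limits. For a fixed nondegenerate matrix with irrational entries, we have shown that every fluctuation set comes within $O(1/N)$ of its equal-payoff point, but we have not bounded its amplitude for all $N$. Degenerate matrices are not covered by that theorem. Finally, the constant for rational games comes from a finiteness argument and is not explicit, and we have not estimated the time needed to enter a fluctuation set.
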